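\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thr}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{Multiply First, Randomize Once:\\
A Short Proof of Non-interactive Locally Private Learning\\
for Smooth Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under non-interactive Local Differential Privacy (LDP), every user sends one randomized report before learning begins. Zheng, Mou and Wang showed that smooth generalized linear losses can be minimized in this model with quasi-polynomially many users. We give a short, self-contained proof of their theorem through a simpler protocol. Each user multiplies the signs of a few random projections of her data and applies randomized response to the product. The resulting bit gives a gradient estimate at every point, with a second moment that is computed in one line, and ordinary projected gradient descent finishes the proof. The argument also strengthens the theorem: privacy is pure, and for a fixed loss and radius, $d\,\epsilon^{-2}\,\mathrm{poly}(1/\alpha)$ users suffice for excess risk $\alpha$ in dimension $d$ at privacy level $\epsilon\leq1$.
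\end{abstract}

\section{Introduction}

Differential privacy~\cite{dmns} limits what a computation reveals about any one person. Its local form~\cite{warner,klnrs,djw} needs no trusted collector, because users randomize their own data. In the interactive local model, a server can minimize a convex risk by asking each new user for a noisy gradient at the current iterate. In the non-interactive model, a user must answer before that iterate is known. The restriction is severe: for general convex losses, the known protocols need exponentially many users~\cite{stu}, and there are exponential lower bounds~\cite{df}.

Zheng, Mou and Wang~\cite{zmw} identified a broad class that escapes this difficulty. It consists of the smooth generalized linear losses, and it includes logistic regression. Their main theorem \cite[Theorem~5]{zmw} gives an efficient non-interactive $(\epsilon,\delta)$-LDP protocol with expected excess risk $\alpha$ over a ball of radius $r$ in $\mathbb{R}^d$. It uses $O(dN_0)$ users,\footnote{The bound printed in \cite{zmw} suppresses the dependence on $d$ and $\delta$. The factor $d$ enters through the variance of a $d$-dimensional noise vector, and it is displayed when the theorem is quoted in \cite[Table~1]{wsx} and \cite[Table~1]{wgsx}. Under $\epsilon$-LDP, even linear losses need $\Omega(d/(\alpha^2\epsilon^2))$ users~\cite{djw}.} where, for a constant $c>0$,
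\begin{equation}\label{eq:old}
N_0=\Big(\frac{8r}{\alpha}\Big)^{4r\ln\ln(8r/\alpha)}\Big(\frac{4r}{\epsilon}\Big)^{2cr\ln(8r/\alpha)+2}\frac{1}{\alpha^2\epsilon^2}.
\end{equation}
Their proof replaces the gradient by $P(\x^T\w)\x$, for a polynomial $P$ of degree $p$. Each user divides her privacy budget among about $p^2/2$ noisy copies of her data, and the server multiplies copies together to estimate the powers of $\x^T\w$. The analysis bounds the variance of these products, verifies the conditions of an inexact stochastic oracle, and invokes the convergence theorem of Dvurechensky and Gasnikov~\cite{dg}.

We keep their idea of approximating the gradient by a Chebyshev expansion, but let the user do the multiplication before anything is privatized. Only one number then needs protection.

{\bf Our Contributions:} We prove the same learning guarantee, for the same losses and all data distributions, with a different protocol. The separate results of \cite{zmw} on sparse estimation and kernel ridge regression are not treated here.

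{\bf (1) A Short Proof:} The data enter a report only through one bit $b\in\{\pm1\}$. Privacy is therefore that of randomized response, with no Gaussian mechanism and no composition. Since $b^2=1$, the second moment of the gradient estimate does not involve the data at all, and the variance analysis disappears. The inexact oracle theory is replaced by a telescoping sum. We also prove the required approximation bound directly, so the main theorem uses nothing beyond calculus, elementary probability and the convergence of absolutely summable Fourier series.

{\bf (2) A Stronger Bound:} The protocol has $\delta=0$ and costs $O(d)$ expected operations per user. For a fixed loss and radius, its sample complexity is $O(d\,\epsilon^{-2}\alpha^{-O(1+r)})$. Wang, Gaboardi, Smith and Xu \cite[Section~7]{wgsx} asked whether fully polynomial sample complexity is possible for sufficiently smooth generalized linear losses, such as the logistic loss. Our bound answers yes in their normalization $r=1$. As in \eqref{eq:old}, the radius appears in the exponent.

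{\bf Other Related Work:} The method of noisy copies was extended to Lipschitz generalized linear losses in \cite{wsx,wgsx}, at a cost exponential in a power of $1/\alpha$. Polynomial bounds are obtained in \cite{whzgx} from public unlabeled data and assumptions on the distribution. Dufraiche, Mangold, Perrot and Tommasi~\cite{dmpt} construct unbiased gradients from a single Gaussian copy by inverting the Weierstrass transform, and then run projected stochastic gradient descent. Their unbiasedness theorem needs derivatives of order $2k$ to grow at most like $C^kk!$, which fails for the logistic loss. We know of no earlier proof for the whole class of \cite{zmw} that avoids products of noisy copies.

The ingredients of our protocol are known, and our contribution is to combine them. The closest construction is the random Maclaurin feature map of Kar and Karnick~\cite{kk}, which multiplies a geometric number of random projections to estimate a dot product kernel. A geometric degree was used earlier for unbiased gradients from noisy data~\cite{css}. On the user's side we replace each projection by its sign, which makes the product bounded. The identity that permits this underlies one-bit compressed sensing~\cite{pv} and, in spherical form, the vector mechanism of \cite{djw}. One-bit reports with public coins appear in \cite{bs}, and privatizing an approximate feature representation once is the principle of the factorization mechanism~\cite{enu}. Polynomial approximations of the sigmoid with controlled coefficients were used for learning in \cite{sss}. Our estimate of Chebyshev coefficients is the classical integration by parts (see \cite{trefethen}), and our analysis of gradient descent is the standard one~\cite{zinkevich}.

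\section{Preliminaries}

{\bf Some notations:} Bold letters denote vectors and $\norm{\cdot}$ is the Euclidean norm. We write $\C$ for the closed unit ball of $\mathbb{R}^d$ and $\Pi_\C$ for the projection onto it. The Chebyshev polynomials are given by $T_0=1$, $T_1=t$ and $T_{m+1}=2tT_m-T_{m-1}$, and satisfy $T_m(\cos\theta)=\cos m\theta$. Empty products and $0^0$ equal $1$.

\subsection{Local Differential Privacy}

\begin{defn}
A randomized map $\mathcal{Q}$ is $(\epsilon,\delta)$-LDP if $\Pr[\mathcal{Q}(v)\in S]\leq e^\epsilon\Pr[\mathcal{Q}(v')\in S]+\delta$ for all inputs $v,v'$ and all measurable sets $S$. It is $\epsilon$-LDP if this holds with $\delta=0$.
\end{defn}

In a non-interactive protocol, $\mathcal{Q}$ is fixed in advance and each user applies it once to her own record. The server sees only the outputs.

\section{Learning Smooth Generalized Linear Models}\label{sec:main}

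We first recall the class of losses from \cite{zmw}. We then state the approximation lemma, the two halves of the protocol and the risk bound. Proofs that are not given on the spot are in Appendix~\ref{app}.

\begin{defn}[Absolutely Smooth Functions \cite{zmw}]
A function $h$ is absolutely smooth if, for every $r>0$, the function $h_r(t)=h(rt)$ is infinitely differentiable on $[-1,1]$ and
\[
\int_{-1}^1\frac{|h_r^{(k+1)}(t)|}{\sqrt{1-t^2}}\,\mathrm{d}t\leq\mu_1(k;r)\,\mu_2(k;r)^k\qquad(k\geq1),
\]
where $\mu_1,\mu_2$ grow polynomially in $k$ and $\mu_2(k;r)=O(kr)$.
\end{defn}

\begin{defn}[Smooth Generalized Linear Loss, SGLL \cite{zmw}]
An SGLL of radius $r$ is a loss
\[
\ell(\w;\x,y)=h_2(r\x^T\w)-y\,h_1(r\x^T\w),\qquad \w\in\C,
\]
that is convex and $\beta$-smooth in $\w$, with $h_1$ and $h_2$ absolutely smooth.
\end{defn}

The users hold independent samples $(\x,y)$ from an unknown distribution with $\norm{\x}\leq1$ and $|y|\leq1$. Let $L(\w)=\E\,\ell(\w;\x,y)$, and let $\w^*$ minimize $L$ over $\C$.

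Besides convexity, we use only one consequence of these definitions. There are a number $M>0$ and an integer $R\geq1$ such that, for every label $y$,
\begin{equation}\label{eq:smooth}
\nabla\ell(\w;\x,y)=f_y(\x^T\w)\,\x,\qquad
\int_0^\pi|f_y^{(k)}(\cos\theta)|\,\mathrm{d}\theta\leq M(Rk)^k\quad(k\geq0),
\end{equation}
with $f_y$ infinitely differentiable on $[-1,1]$. Indeed, take $f_y(t)=\frac{\mathrm{d}}{\mathrm{d}t}[h_2(rt)-yh_1(rt)]$, and choose $C_1,C_2$ so that $\mu_1\leq C_12^k$ and $\mu_2\leq C_2kr$ for both $h_1$ and $h_2$. For $k\geq1$, the substitution $t=\cos\theta$ bounds the integral by $2C_1(2C_2rk)^k$. For $k=0$ it is bounded, uniformly in $y$, by continuity. So we may take $R=\lceil2C_2r\rceil$.

Condition \eqref{eq:smooth} gives $\int_{-1}^1|f_y|\leq M$, so every point of $\C$ has excess risk at most $M$. We therefore assume $0<\alpha\leq M$, and set
\[
A=M\Big(\frac{64RM}{\alpha}\Big)^{12R},\qquad
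\tau=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad
B=\frac{A\sqrt d}{\tau}.
\]
The numerical constants are not optimized.

\begin{lem}\label{lem:approx}
Assume \eqref{eq:smooth}, and let $s=\lceil\log_2(32RM/\alpha)\rceil$. Let $P_y(t)=\sum_{k\geq0}c_k(y)t^k$ be the sum of the first $4Rs$ terms of the Chebyshev series of $f_y$. Then
\[
\max_{|t|\leq1}|f_y(t)-P_y(t)|\leq\frac\alpha4,\qquad |c_k(y)|\leq\frac{A}{3^{k+1}}\quad(k\geq0).
\]
\end{lem}

It remains to estimate $P_y(\x^T\w)\x$ from a report that is made without knowing $\w$. In Algorithm~\ref{alg:collect}, the user picks one monomial at random and encodes each of its factors $\x$ by the sign of a Gaussian projection. She then randomizes the product. Lemma~\ref{lem:approx} and $\sqrt{2\pi}<3$ give $|q|\leq1$, so the probabilities in step 3 are valid.

\begin{algorithm}[htb]
\caption{One-Bit Mechanism - Collection}\label{alg:collect}
\begin{algorithmic}[1]
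\REQUIRE A record $(\x,y)$; the public coefficients $c_k(\cdot)$ and parameters $A,\tau$
\ENSURE The report $(K,\g_0,\dots,\g_K,b)$
\STATE Draw $K\geq0$ with $\Pr[K=k]=2^{-k-1}$, and independent $\g_0,\dots,\g_K\sim\mathcal{N}(0,I_d)$
\STATE $\displaystyle q\leftarrow\frac{c_K(y)}{A}\prod_{j=0}^K\Big(\sqrt{2\pi}\,\norm{\x}\sign(\g_j^T\x)\Big)$
\STATE Draw $b\in\{\pm1\}$ with $\Pr[b=\pm1]=(1\pm\tau q)/2$
\end{algorithmic}
\end{algorithm}

\begin{thr}\label{thm:privacy}
For every $\epsilon>0$, the report of Algorithm~\ref{alg:collect} is $\epsilon$-LDP.
\end{thr}
\begin{proof}
The law of $(K,\g_0,\dots,\g_K)$ does not depend on the record. Given these variables, each value of $b$ has probability between $\frac{1-\tau}2$ and $\frac{1+\tau}2$, and $\frac{1+\tau}{1-\tau}=e^\epsilon$.
\end{proof}

From one report, the server can form a gradient estimate at any $\w\in\C$:
\begin{equation}\label{eq:G}
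G(\w)=\frac{A}{\tau}\,b\,\g_0\prod_{j=1}^K\g_j^T\w.
\end{equation}
Algorithm~\ref{alg:learn} spends one report on each step of projected gradient descent.

\begin{algorithm}[htb]
\caption{One-Bit Mechanism - Learning}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE The reports of $n$ users, which define $G_1,\dots,G_n$ by \eqref{eq:G}
\ENSURE $\w^{priv}\in\C$
\STATE $\w_1\leftarrow\bm0$, \ $\eta\leftarrow1/(B\sqrt n)$
\FOR{$i=1,\dots,n$}
\STATE $\w_{i+1}\leftarrow\Pi_\C\big(\w_i-\eta\,G_i(\w_i)\big)$
\ENDFOR
\STATE $\w^{priv}\leftarrow\frac1n\sum_{i=1}^n\w_i$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:moments}
For every fixed record $(\x,y)$ and every $\w\in\C$,
\[
\E\norm{G(\w)}^2\leq B^2,\qquad \E\,G(\w)=P_y(\x^T\w)\,\x.
\]
\end{lem}

Thus the gradient estimates have bias at most $\alpha/4$ and second moment at most $B^2$, which is all that gradient descent needs.

\begin{thr}\label{thm:main}
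Let $\ell$ be an SGLL, or any other convex loss satisfying \eqref{eq:smooth}. Let $\epsilon>0$ and $0<\alpha\leq M$. If
\[
n\geq\frac{4B^2}{\alpha^2}=\frac{4dM^2}{\alpha^2\tau^2}\Big(\frac{64RM}{\alpha}\Big)^{24R},
\]
then the non-interactive $\epsilon$-LDP protocol given by Algorithms~\ref{alg:collect} and~\ref{alg:learn} satisfies
\[
\E\,L(\w^{priv})-L(\w^*)\leq\alpha.
\]
\end{thr}

The protocol is efficient. For an SGLL, $c_k(y)$ is affine in $y$, so the coefficients form two public tables of length $4Rs$. A report contains two Gaussian vectors on average. Given the tables, a user therefore performs $O(d)$ arithmetic operations in expectation, and the server performs $O(nd)$. No shared randomness is needed. If it is available, step 1 of Algorithm~\ref{alg:collect} can be public, and the user sends only $b$.

Since a polynomial in $1/\alpha$ grows more slowly than \eqref{eq:old}, we recover the theorem of Zheng, Mou and Wang. Below, $\alpha<8r$ is the range in which \eqref{eq:old} is defined, and $\epsilon\leq1$ is the standard range of the Gaussian mechanism that they use.

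\begin{cor}[{cf.\ \cite[Theorem~5]{zmw}}]\label{cor:old}
Fix an SGLL of radius $r$ and any constant $c>0$ in \eqref{eq:old}. For all $d\geq1$, $0<\epsilon\leq1$, $\delta\geq0$ and $0<\alpha<8r$, an efficient non-interactive $(\epsilon,\delta)$-LDP protocol has expected excess risk at most $\alpha$ whenever $n\geq CdN_0$. The constant $C$ does not depend on $d$, $\epsilon$, $\delta$, $\alpha$ or the distribution.
\end{cor}

\subsection{Example: Logistic Regression}

Let $y\in\{\pm1\}$ and $\ell(\w;\x,y)=\ln(1+e^{-yr\x^T\w})$. This loss is convex, and its constants come directly from Cauchy's estimate.

\begin{prop}\label{prop:logistic}
The logistic loss satisfies \eqref{eq:smooth} with $M=\pi r$ and $R=\lceil r\rceil$.
\end{prop}

For $\epsilon\leq1$ we have $\tau=\tanh(\epsilon/2)\geq\epsilon/3$. Theorem~\ref{thm:main} then gives expected excess risk at most $\alpha$ as soon as
\begin{equation}\label{eq:logistic}
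n\geq\frac{36\pi^2r^2d}{\alpha^2\epsilon^2}\Big(\frac{64\pi r\lceil r\rceil}{\alpha}\Big)^{24\lceil r\rceil}.
\end{equation}
This recovers \cite[Theorem~6]{zmw}. For $r\geq1$ and $\alpha\leq1$, the right side of \eqref{eq:logistic} is $O(dN_0)$ with an absolute constant, so the comparison also holds uniformly in the radius.

\section{Conclusions}

Smooth generalized linear models can be learned from one private bit per user. Forming the product before randomizing it removes the budget splitting and the variance analysis from the original proof. It also lowers the sample complexity from quasi-polynomial to polynomial for each fixed loss and radius. Our exponent of $1/\alpha$ is large, and we leave open the best exponent for logistic regression as a function of $r$.

\begin{thebibliography}{99}

\bibitem{bs}
R.~Bassily and A.~Smith.
Local, private, efficient protocols for succinct histograms.
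In {\em STOC}, 2015.

\bibitem{css}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir.
Online learning of noisy data with kernels.
In {\em COLT}, 2010. arXiv:1005.2296.

\bibitem{df}
Y.~Dagan and V.~Feldman.
Interaction is necessary for distributed learning with privacy or communication constraints.
In {\em STOC}, 2020. arXiv:1911.04014.

\bibitem{djw}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Local privacy and statistical minimax rates.
In {\em FOCS}, 2013.

\bibitem{dmpt}
J.~Dufraiche, P.~Mangold, M.~Perrot, and M.~Tommasi.
Learning with locally private examples by inverse Weierstrass private stochastic gradient descent.
arXiv:2602.16436, 2026.

\bibitem{dg}
P.~Dvurechensky and A.~Gasnikov.
Stochastic intermediate gradient method for convex problems with stochastic inexact oracle.
{\em Journal of Optimization Theory and Applications}, 171(1):121--145, 2016.

\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
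Calibrating noise to sensitivity in private data analysis.
In {\em TCC}, 2006.

\bibitem{enu}
A.~Edmonds, A.~Nikolov, and J.~Ullman.
The power of factorization mechanisms in local and central differential privacy.
In {\em STOC}, 2020. arXiv:1911.08339.

\bibitem{kk}
P.~Kar and H.~Karnick.
Random feature maps for dot product kernels.
In {\em AISTATS}, 2012. arXiv:1201.6530.

\bibitem{klnrs}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
{\em SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem{pv}
Y.~Plan and R.~Vershynin.
Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach.
{\em IEEE Transactions on Information Theory}, 59(1):482--494, 2013.

\bibitem{sss}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss.
{\em SIAM Journal on Computing}, 40(6):1623--1646, 2011.

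\bibitem{stu}
A.~Smith, A.~Thakurta, and J.~Upadhyay.
Is interaction necessary for distributed private learning?
In {\em IEEE Symposium on Security and Privacy}, 2017.

\bibitem{trefethen}
L.~N. Trefethen.
Is Gauss quadrature better than Clenshaw--Curtis?
{\em SIAM Review}, 50(1):67--87, 2008.

\bibitem{wgsx}
D.~Wang, M.~Gaboardi, A.~Smith, and J.~Xu.
Empirical risk minimization in the non-interactive local model of differential privacy.
{\em Journal of Machine Learning Research}, 21(200):1--39, 2020. arXiv:2011.05934.

\bibitem{whzgx}
D.~Wang, L.~Hu, H.~Zhang, M.~Gaboardi, and J.~Xu.
Generalized linear models in non-interactive local differential privacy with public data.
{\em Journal of Machine Learning Research}, 24:1--57, 2023. arXiv:1910.00482.

\bibitem{wsx}
D.~Wang, A.~Smith, and J.~Xu.
Noninteractive locally private learning of linear models via polynomial approximations.
In {\em ALT}, 2019. Revised version, arXiv:1812.06825.

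\bibitem{warner}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
{\em Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem{zmw}
K.~Zheng, W.~Mou, and L.~Wang.
Collect at once, use effectively: Making non-interactive locally private learning possible.
In {\em ICML}, 2017. Theorem numbers refer to arXiv:1706.03316.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In {\em ICML}, 2003.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Omitted Proofs in Section~\ref{sec:main}: The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Drop the label $y$, and write $a_m(f)=\frac2\pi\int_0^\pi f(\cos\theta)\cos m\theta\,\mathrm{d}\theta$. For $m\geq1$, integration by parts gives
\[
a_m(f)=\frac{2}{\pi m}\int_0^\pi f'(\cos\theta)\sin\theta\sin m\theta\,\mathrm{d}\theta
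=\frac{a_{m-1}(f')-a_{m+1}(f')}{2m}.
\]
Apply this identity $j=\lfloor m/(4R)\rfloor$ times. All indices stay at least $m/2$, so \eqref{eq:smooth} yields
\[
|a_m(f)|\leq\Big(\frac2m\Big)^j\sup_{i\geq0}|a_i(f^{(j)})|\leq M\Big(\frac{2Rj}{m}\Big)^j\leq M\,2^{-\lfloor m/(4R)\rfloor}.
\]
Also $|a_0(f)|\leq M$. The Fourier coefficients of $f(\cos\theta)$ are thus absolutely summable, and hence $f=a_0/2+\sum_{m\geq1}a_mT_m$ on $[-1,1]$. The terms with $m\geq4Rs$ contribute at most
\[
4RM\sum_{j\geq s}2^{-j}=8RM\,2^{-s}\leq\alpha/4.
\]

The coefficient of $t^k$ in $T_m$ is at most $7^m3^{-k}$ in absolute value. This holds for $m=0,1$, and the recurrence preserves it because $6\cdot7^m+7^{m-1}\leq7^{m+1}$. Since $2^s\leq64RM/\alpha$, we get
\[
|c_k|\leq\frac{M}{3^k}\sum_{m<4Rs}7^m\leq\frac{M\,8^{4Rs}}{3^{k+1}}=\frac{M\,(2^s)^{12R}}{3^{k+1}}\leq\frac{A}{3^{k+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
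Since $b^2=1$ and the $\g_j$ are independent,
\[
\E\big[\norm{G(\w)}^2\mid K\big]=(A/\tau)^2\,d\,\norm{\w}^{2K}\leq B^2.
\]
For $\g\sim\mathcal{N}(0,I_d)$ we have
\[
\E\big[\sqrt{2\pi}\,\norm{\x}\sign(\g^T\x)\,\g\big]=2\x.
\]
This is trivial for $\x=\bm0$. Otherwise, the component of $\g$ orthogonal to $\x$ is centered and independent of $\g^T\x$, while the component along $\x$ has mean absolute value $\sqrt{2/\pi}$.

Now average \eqref{eq:G} over $b$, which replaces $b$ by $\tau q$, and apply this identity to each $\g_j$:
\[
\E[G(\w)\mid K=k]=c_k(y)\,(2\x^T\w)^k\,2\x.
\]
Multiplying by $\Pr[K=k]=2^{-k-1}$ and summing over $k$ gives $P_y(\x^T\w)\,\x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. For $\w\in\C$ we have $|\x^T(\w-\w^*)|\leq2$, so convexity and Lemma~\ref{lem:approx} give
\[
\ell(\w;\x,y)-\ell(\w^*;\x,y)\leq f_y(\x^T\w)\,\x^T(\w-\w^*)\leq P_y(\x^T\w)\,\x^T(\w-\w^*)+\frac\alpha2.
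\]
The iterate $\w_i$ is independent of the record and the report of user $i$. Hence, by Lemma~\ref{lem:moments},
\[
\E\,L(\w_i)-L(\w^*)\leq\E\ip{G_i(\w_i)}{\w_i-\w^*}+\frac\alpha2,\qquad \E\norm{G_i(\w_i)}^2\leq B^2.
\]
Projection onto $\C$ does not increase the distance to $\w^*$, so
\[
2\eta\ip{G_i(\w_i)}{\w_i-\w^*}\leq\norm{\w_i-\w^*}^2-\norm{\w_{i+1}-\w^*}^2+\eta^2\norm{G_i(\w_i)}^2.
\]
Take expectations and average over $i$. The distances telescope, $\norm{\w_1-\w^*}\leq1$, and $L$ is convex. Therefore
\[
\E\,L(\w^{priv})-L(\w^*)\leq\frac{1}{2\eta n}+\frac{\eta B^2}{2}+\frac\alpha2=\frac{B}{\sqrt n}+\frac\alpha2\leq\alpha.\qedhere
\]
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:main}: The Comparison and the Example}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
If $\alpha>M$, any output will do. Otherwise apply Theorem~\ref{thm:main}, and put $u=8r/\alpha>1$. From $\tau\geq\epsilon/3$ and $\epsilon\leq1$ we get
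\[
\frac{4B^2}{\alpha^2}\leq36M^2\Big(\frac{8RM}{r}\Big)^{24R}\frac{d\,u^{24R}}{\alpha^2\epsilon^2},
\qquad
N_0\geq\frac{16r^2\,u^{4r\ln\ln u+2cr\ln(4r)}}{\alpha^2\epsilon^2}.
\]
So the ratio of $4B^2/\alpha^2$ to $dN_0$ is at most a constant times $u^{24R-2cr\ln(4r)-4r\ln\ln u}$. This function is bounded on $(1,\infty)$: it is continuous, tends to $1$ as $u\to1$, and tends to $0$ as $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logistic}]
Here $f_y(t)=-yr/(1+e^{yrt})$. On the strip $|\mathrm{Im}\,t|\leq1/r$, the number $e^{yrt}$ has positive real part, so $f_y$ is holomorphic there and $|f_y|\leq r$. For real $t$, Cauchy's estimate gives $|f_y^{(k)}(t)|\leq r\,k!\,r^k\leq r(rk)^k$. Integrating over $\theta\in[0,\pi]$ gives \eqref{eq:smooth}.
\end{proof}

Finally, we check the uniformity claimed after \eqref{eq:logistic}. Let $r\geq1$ and $\alpha\leq1$, so that $u=8r/\alpha\geq8r\geq8$. Then $\lceil r\rceil\leq2r$ and $64\pi r\lceil r\rceil/\alpha\leq16\pi ru\leq u^3$. By the lower bound on $N_0$ above, the ratio of the right side of \eqref{eq:logistic} to $dN_0$ is at most $23\,u^{4r(36-\ln\ln u)}$. This is at most $23$ unless $\ln\ln u<36$, and in that case $u$ and $r\leq u/8$ are both bounded by absolute constants.

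\end{document}
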